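# How many prices can a robust double auction post?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic double auction mechanisms with $m$ single-unit sellers and $n$ single-unit buyers that are dominant strategy incentive compatible, ex-post individually rational, ex-post budget balancing and non-wasteful, and in which indifferent players do not trade. Yoon (2021) shows that, assuming a common price, zero payoff for the worst type and non-bossiness, such a mechanism posts one price for each set of traders. This leaves room for $\binom{m+n}{m}-1$ prices. We prove that, under the same assumptions, there are at most $mn$ prices, and that at most $(m-\ell+1)(n-\ell+1)$ of them support $\ell$ or more trades. One mechanism attains all these bounds. More precisely, we characterize the lists of prices and maximal volumes that can occur. Dropping any one of the three assumptions permits exponentially many prices. We also derive sharp limits on the gains from trade in this class of mechanisms.

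**Keywords:** double auction, posted price, non-bossiness, dominant strategy, price discovery

**JEL Classification:** C72; D47; D82

## 1 Introduction

A double auction has to find a price as well as the players who trade at that price. When the price level is uncertain, it needs many prices to choose from. Hagerty and Rogerson (1987) show that, with one seller and one buyer, dominant strategies and ex-post budget balance leave no such choice: the price is posted in advance. Yoon (2021) considers $m$ sellers and $n$ buyers. He shows that a deterministic robust mechanism with a common price, zero payoff for the worst type and non-bossiness is a *generalized posted price mechanism*, which posts a price for each set of traders. He notes that the converse fails.

In this paper, we determine which collections of prices such a mechanism can actually use. There are $\binom{m+n}{m}-1$ possible nonempty sets of traders, and a robust generalized posted price mechanism can give each of them its own price. Yoon's assumptions turn out to imply much more than his conclusion. With ten players on each side there are 184,755 sets of traders, but at most 100 prices. At most four of these prices support nine or more trades, and at most one supports ten.

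In the next section, we show under Yoon's assumptions that the prices fit into an $m\times n$ table, monotone in rows and columns, in which the position of a price limits the volume traded at it. The bound of $mn$ prices needs only a weakening of non-bossiness. Section 3 builds a mechanism from any such table, which gives an exact characterization, and shows by examples that each assumption is needed. One example also refutes Proposition 1(ii) of Yoon (2021), which says that the price is a function of the non-traders' valuations even without non-bossiness. His main theorem is nevertheless correct, and we do not use that proposition.

Section 4 turns to the gains from trade in this class. The largest possible advantage over the best single price is a factor of exactly $mn$. With $n$ identical players on each side and $N\le n^2$ equally likely price levels, the best mechanism forgoes about $\frac23\sqrt N$ trades when $N$ is large. In a model with a uniformly distributed common shock and uniform idiosyncratic terms of width $\sigma$, asymptotic efficiency is attainable if and only if $n^2\sigma\to\infty$. Section 5 concludes.

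Non-bossiness originates with Satterthwaite and Sonnenschein (1981). Together with further axioms, it leads to fixed terms of trade in Barberà and Jackson (1995) and Miyagawa (2001). Paes Leme *et al.* (2023) show that non-bossy single-parameter mechanisms have payments determined by the allocation, and describe them as decision lists with exceptions. Our Lemma 2 is a version of the monotonicity behind such results, and we do not claim it as new.

The closest counting result we know is due to Hagen (2023). For anonymous, group strategy-proof, uniform-price procurement, he bounds the number of prices by the number of agents. We assume no anonymity, and our bound comes from the opposed interests of the two sides. Our proof labels each price with a pair of integers, as in Seidenberg's (1959) proof of the theorem of Erdős and Szekeres (1935). The work lies in finding the labels, since the mechanism comes with no ordering of its outcomes. The nearly efficient double auctions of McAfee (1992) and Segal-Halevi *et al.* (2016) let non-traders set prices, and so lie outside our class.

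## 2 The main bound

We use the model of Yoon (2021). There are $m$ sellers, each with one unit, and $n$ buyers, each wanting one unit. Seller $i$ has valuation $s_i\in[0,1]$, buyer $j$ has valuation $b_j\in[0,1]$, and $v=(s,b)$ is the profile. A deterministic mechanism specifies the set $S(v)$ of trading sellers, the set $B(v)$ of trading buyers, the sellers' receipts $x_i(v)$ and the buyers' payments $y_j(v)$. Payoffs are quasilinear. The mechanism is *robust* if

- (IC) truthful reporting is a dominant strategy;
- (IR) all truthful payoffs are nonnegative;
- (BB) $\sum_i x_i(v)=\sum_j y_j(v)$ for all $v$;
- (NW) $|S(v)|=|B(v)|$ for all $v$.

The number $|S(v)|$ is the *volume*. A seller *accepts* a price $p$ if $s_i<p$, and a buyer accepts it if $b_j>p$. Otherwise the player *rejects* it. A seller becomes *more eager* when his valuation falls, and a buyer when hers rises. The *worst* valuation is 1 for a seller and 0 for a buyer. The *best* valuation is the opposite endpoint.

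**Assumption 1.** (Common price) At each profile, the trading sellers receive equal amounts and the trading buyers pay equal amounts.

**Assumption 2.** (Zero payoff for the worst type) A player with the worst valuation has payoff zero.

**Assumption 3.** (Non-bossiness) A change in one player's report that leaves that player's allocation and transfer unchanged leaves all transfers unchanged.

We keep Yoon's convention (his footnote 7) that indifferent players do not trade. Under Assumption 2, we use it in the form that every trader has a strictly positive payoff. We call a robust mechanism that satisfies Assumptions 1, 2 and 3 *admissible*. The first lemma is standard.

**Lemma 1.** *Let a robust mechanism satisfy Assumptions 1 and 2. Non-traders have zero transfers, and all traders trade at one price $\pi(v)\in(0,1)$. Given $v_{-k}$, either player $k$ never trades, or there is an offer $z$ such that $k$ trades exactly at the valuations that accept $z$, and does so at the price $z$.*

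Proof: Fix $v_{-k}$. By (IC), all reports at which $k$ trades carry the same transfer $z$, and all other reports carry the same transfer. The worst type has payoff zero and hence does not trade, so the latter transfer is zero. A type that accepts $z$ trades by (IC). A type that trades accepts $z$ by the convention. Assumption 1, (BB) and (NW) equate the sellers' and the buyers' prices. This price is accepted on both sides, so it lies in $(0,1)$. *Q.E.D.*

We write $\pi(v)=\varnothing$ when there is no trade, and call $(S(v),B(v),\pi(v))$ the *outcome*. Since prices are positive, the transfers determine the outcome. Hence Assumption 3 says the following.

> (N) If a player changes her report and trades at both profiles or at neither, then the outcome does not change.

Most of this section needs only a consequence of (N).

**Assumption 3′.** If a player changes her report and trades at neither profile, then $\pi$ does not change.

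Let $P$ be the set of prices at which trade occurs at some profile. The *capacity* $\kappa(p)$ of $p\in P$ is the largest volume ever traded at $p$. The pair $(P,\kappa)$ is the *menu* of the mechanism. Up to and including Proposition 1, we fix a robust mechanism that satisfies Assumptions 1, 2 and 3′.

**Lemma 2.**

*(i) Suppose that $v'$ is obtained from $v$ by making player $k$ more eager, and that $\pi(v')\ne\pi(v)$. Then $k$ trades at $v'$, and rejects $\pi(v')$ at $v$.*

*(ii) Suppose that every player is weakly less eager at $w$ than at $v$. If $\pi(v)=\varnothing$, or if everyone who accepts $\pi(v)$ at $v$ still accepts it at $w$, then $\pi(w)=\pi(v)$.*

*(iii) $P$ is finite.*

Proof: (i) If $k$ traded at $v$, she would trade at $v'$ at the same price by Lemma 1. If she traded at neither profile, Assumption 3′ would apply. So she trades at $v'$ only. Her offer is $\pi(v')$, and she rejects it at $v$.

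(ii) Move from $v$ to $w$ one player at a time. At the first step that changes $\pi$, part (i) shows that the mover trades at $\pi(v)$ before the step and rejects $\pi(v)$ after it. This contradicts the hypothesis.

(iii) Start from any profile and visit each player once. Give her the best valuation if she currently trades, and the worst valuation otherwise. No step changes $\pi$. Hence every price occurs at a profile in $\{0,1\}^{m+n}$. *Q.E.D.*

*Remark:* Under (N), the procedure in (iii) preserves the whole outcome, and ends at a profile that depends only on the set of traders. This proves Yoon's theorem directly.

Choose $\delta>0$ such that the intervals $[p-\delta,p+\delta]$, $p\in P$, are disjoint and lie in $(0,1)$. Put $p^-=p-\delta$ and $p^+=p+\delta$. For a set $S$ of sellers, a set $B$ of buyers and numbers $x,y$, let
$$[S,x;\,B,y]$$
be the profile in which the sellers in $S$ have valuation 0, the other sellers have $x$, the buyers in $B$ have 1, and the other buyers have $y$.

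For every $p\in P$ we have
$$\pi[\emptyset,p^-;\emptyset,p^+]=p. \tag{1}$$
To see this, call the profile $u$ and take $v$ with $\pi(v)=p$. Let $w$ give each player the less eager of her valuations in $u$ and $v$. Lemma 2(ii) applied to $v$ gives $\pi(w)=p$. The same lemma applied to $u$ then rules out $\pi(u)=\varnothing$. Finally, $p$ is the only price in $P$ that both sides accept at $u$.

We now ask how many players can become arbitrarily eager without disturbing this price.

**Definition.** A set $S$ of sellers is *$p$-safe* if $\pi[S,p^-;\emptyset,p^+]=p$. A set $B$ of buyers is *$p$-safe* if $\pi[\emptyset,p^-;B,p^+]=p$. Let $\alpha(p)$ be the largest size of a $p$-safe set of sellers, and $\beta(p)$ the largest size of a $p$-safe set of buyers.

By Lemma 1, any single trader at the profile in (1) forms a safe set. Thus $1\le\alpha(p)\le m$ and $1\le\beta(p)\le n$. The next lemma is the key step. Note that the set $S$ in part (i) is arbitrary apart from its size.

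**Lemma 3.** *Let $p\in P$.*

*(i) If $B$ is $p$-safe and $|S|\ge\alpha(p)$, then at $[S,p^+;B,p^+]$ there is trade at a price of at most $p$.*

*(ii) If $S$ is $p$-safe and $|B|\ge\beta(p)$, then at $[S,p^-;B,p^-]$ there is trade at a price of at least $p$.*

Proof: (i) Suppose instead that $\pi$ is $\varnothing$ or exceeds $p$ at this profile. Lower the sellers outside $S$ from $p^+$ to $p^-$, one at a time. By Lemma 2(i), a step that changes $\pi$ makes the mover trade at a price in $(p^-,p^+]$, that is, at $p$.

Suppose that no step changes $\pi$. Then $\pi[S,p^-;B,p^+]$ is $\varnothing$ or exceeds $p$. By Lemma 2(ii), it stays the same when we raise the sellers in $S$ from 0 to $p^-$. This contradicts the safety of $B$.

Hence some step changes the price to $p$, and its mover $i\notin S$ trades. At that moment, lower $i$ further to 0. The price remains $p$ by Lemma 1. Now lower the remaining sellers from $p^+$ to $p^-$. The price remains $p$, because a change could only lead to $p$. We have obtained
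$$\pi[S\cup\{i\},p^-;B,p^+]=p.$$
By Lemma 2(ii), we may lower the buyers in $B$ from 1 to $p^+$ without changing the price. So $S\cup\{i\}$ is $p$-safe and has more than $\alpha(p)$ members, a contradiction.

(ii) Exchange the two sides and replace every valuation and price $t$ by $1-t$. *Q.E.D.*

**Proposition 1.** *Let a robust mechanism satisfy Assumptions 1, 2 and 3′. If $p<q$ belong to $P$, then*
$$\alpha(p)>\alpha(q)\quad\text{or}\quad\beta(p)<\beta(q).$$
*In particular, $|P|\le mn$.*

Proof: Suppose that $\alpha(p)\le\alpha(q)$ and $\beta(p)\ge\beta(q)$. Let $S$ be a largest $q$-safe set of sellers, and let $B$ be a largest $p$-safe set of buyers. Consider
$$v=[S,p^+;B,p^+],\qquad v'=[S,q^-;B,q^-],\qquad w=[S,q^-;B,p^+].$$
By Lemma 3, there is trade at $v$ and at $v'$, with $\pi(v)\le p$ and $\pi(v')\ge q$.

We obtain $w$ from $v$ by raising the sellers outside $S$, who already reject $\pi(v)$. We obtain $w$ from $v'$ by lowering the buyers outside $B$, who already reject $\pi(v')$. Lemma 2(ii) gives $\pi(v)=\pi(w)=\pi(v')$, a contradiction.

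It follows that distinct prices have distinct labels $(\alpha,\beta)$, and there are only $mn$ labels. *Q.E.D.*

With the full non-bossiness assumption, the labels also bound the volume.

**Proposition 2.** *For an admissible mechanism, $\kappa(p)\le\min\{\alpha(p),\beta(p)\}$ for every $p\in P$.*

Proof: Let $(S,B,p)$ be the outcome at some profile. We show that $S$ is $p$-safe. The argument for $B$ is symmetric. All moves below are made one player at a time.

First, move the sellers in $S$ to $p^-$, the buyers in $B$ to $p^+$, and everyone else to the worst valuation. By Lemma 1 and (N), the outcome is unchanged.

Second, move the other sellers to $p^+$ and the other buyers to $p^-$. Throughout this stage all sellers are at or above $p^-$ and all buyers are at or below $p^+$, so $p$ is the only possible price. Each mover rejects $p$ and remains a non-trader. The outcome is again unchanged.

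Third, lower the sellers in $S$ to 0. Each of them keeps trading, so the outcome is unchanged by (N).

Finally, move the other sellers from $p^+$ to $p^-$ and the other buyers from $p^-$ to $p^+$. By Lemma 2(i), a change in the price could only lead to $p$. We end at $[S,p^-;\emptyset,p^+]$ with price $p$. *Q.E.D.*

## 3 The table mechanism

Do Propositions 1 and 2 exhaust the restrictions on a menu? We show that they do. The construction uses committees of players because Section 4 needs them. For the present section, the reader may take every committee to be a single player.

Partition the sellers into sets $C_0,C_1,\dots,C_M$ and the buyers into sets $D_0,D_1,\dots,D_{M'}$. The sets with positive index are the *committees*, and $C_0$ and $D_0$ may be empty. Fix an integer quota $h\ge1$. A *table* is a set of cells $(a,d)\in\{1,\dots,M\}\times\{1,\dots,M'\}$, with distinct prices $\tau(a,d)\in(0,1)$ and integer volume limits $c(a,d)\ge h$, such that
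$$a\le a'\ \text{ and }\ d\ge d'\quad\Longrightarrow\quad\tau(a,d)\ge\tau(a',d'). \tag{2}$$
Any set of cells can be filled in this way with any equally large set of prices. List the cells by decreasing $a$ and then by increasing $d$, and assign the prices in increasing order.

A cell $(a,d)$ is *open* if at least $h$ members of $C_a$ and at least $h$ members of $D_d$ accept its price. The *table mechanism* works as follows.

1. If no cell is open, there is no trade. Otherwise, select the lexicographically largest open cell $(a,d)$, and let $p=\tau(a,d)$.
2. Queue the sellers in $C_a,C_{a-1},\dots,C_0$ who accept $p$, in this order and by name within each set. Queue the buyers in $D_d,D_{d-1},\dots,D_0$ who accept $p$ in the same way.
3. Let $\ell$ be the minimum of $c(a,d)$ and the two queue lengths. The first $\ell$ players of each queue trade at $p$. All other transfers are zero.

**Example 1.** Let $m=n=3$, $C_a=\{a\}$, $D_d=\{d\}$, $h=1$ and $c(a,d)=\min\{a,d\}$. The prices, with the volume limits in parentheses, are as follows.

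| | buyer 1 | buyer 2 | buyer 3 |
|---|---|---|---|
| seller 1 | 0.7 (1) | 0.8 (1) | 0.9 (1) |
| seller 2 | 0.4 (1) | 0.5 (2) | 0.6 (2) |
| seller 3 | 0.1 (1) | 0.2 (2) | 0.3 (3) |

If all sellers have valuation 0.35 and all buyers 0.65, then cell $(2,3)$ is selected and two units trade at 0.6. Seller 3 must be left out. Otherwise he would report 0.35 when his valuation is 0.25, to avoid selling at 0.3.

**Lemma 4.** *Consider a rule that selects equally many sellers and buyers and a price that they all accept, with zero transfers for everyone else. It is admissible if*

*(a) the outcome is unchanged when a trader moves to any valuation that accepts the price, and*

*(b) the outcome is unchanged when a non-trader becomes less eager.*

Proof: Fix $v_{-k}$. If $k$ trades at two valuations, the more eager one accepts both prices, so the two outcomes coincide by (a). Hence $k$ faces at most one price, and by (a) she trades exactly when she accepts it. This gives (IC). If $k$ trades at neither of two valuations, the outcomes coincide by (b). This gives (N). The other requirements are immediate. *Q.E.D.*

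**Proposition 3.** *Every table mechanism is admissible.*

Proof: Suppose that cell $(a,d)$, with price $p$ and volume $\ell$, is selected.

For (a), take a trading seller in $C_{a'}$, so that $a'\le a$, and move him to another valuation below $p$. This can affect only cells $(a',d')$ whose price is below $p$. By (2), such a cell has $d'<d$, so it is lexicographically smaller than $(a,d)$. Similarly, a trading buyer in $D_{d'}$, with $d'\le d$, can affect only cells $(a',d')$ whose price is above $p$. By (2), these have $a'<a$. In both cases the selected cell and the queues are unchanged.

For (b), let a non-trader become less eager. No new cell opens. The first $h$ players of each queue belong to $C_a$ or $D_d$, and they trade because $\ell\ge h$. So the selected cell stays open. If the mover leaves a queue, she leaves it from behind position $\ell$, which changes neither $\ell$ nor the traders. If no cell was open, none becomes open. Lemma 4 applies. *Q.E.D.*

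Combining the three propositions, we have:

**Theorem.** *Let $P\subset(0,1)$, and let $\kappa$ assign a positive integer to each $p\in P$. Then $(P,\kappa)$ is the menu of an admissible mechanism with $m$ sellers and $n$ buyers if and only if there are maps $\alpha:P\to\{1,\dots,m\}$ and $\beta:P\to\{1,\dots,n\}$ such that*

*(i) $p<q$ implies $\alpha(p)>\alpha(q)$ or $\beta(p)<\beta(q)$;*

*(ii) $\kappa(p)\le\min\{\alpha(p),\beta(p)\}$ for all $p\in P$.*

Proof: Necessity follows from Propositions 1 and 2. For sufficiency, take one-player committees and $h=1$. Put the price $p$, with volume limit $\kappa(p)$, in cell $(\alpha(p),\beta(p))$. By (i), the cells are distinct and (2) holds. The mechanism is admissible by Proposition 3. At $[\emptyset,p^-;\emptyset,p^+]$, only the cell of $p$ is open, and the queues have lengths $\alpha(p)$ and $\beta(p)$. By (ii), the volume there is $\kappa(p)$. *Q.E.D.*

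**Corollary.** *For $1\le\ell\le\min\{m,n\}$, an admissible mechanism has at most $(m-\ell+1)(n-\ell+1)$ prices of capacity at least $\ell$. Given any $mn$ prices in $(0,1)$, some admissible mechanism uses exactly these prices and attains the bound for every $\ell$.*

Proof: Count the cells with $\min\{a,d\}\ge\ell$. For attainment, fill the whole table and let $c(a,d)=\min\{a,d\}$. *Q.E.D.*

In particular, let $m=n$, and suppose that an admissible mechanism, when it trades, never leaves out both a seller and a buyer who accept its price. By (1), every price then has capacity $n$. So there is at most one price, as in Hagerty and Rogerson (1987).

The next three examples show that dropping any one assumption permits exponentially many prices.

**Example 2.** (Without non-bossiness) Give a distinct price $p_T\in(0,1)$ to each nonempty $T=S\cup B$ with $|S|=|B|$. Let $T$ trade at $p_T$ if the set of players who accept $p_T$ is exactly $T$. If no set qualifies, there is no trade.

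Suppose that $T$ and $T'$ both qualify and $p_T\le p_{T'}$. Then $S\subseteq S'$ and $B'\subseteq B$, so equality of sizes gives $T=T'$. The same inclusions hold if $T$ and $T'$ qualify at two profiles that differ only in the report of a player who belongs to both. Hence each player faces at most one offer. This is a robust generalized posted price mechanism that satisfies Assumptions 1 and 2, and it uses all $\binom{m+n}{m}-1$ prices.

**Example 3.** (Without a common price) Let $m=n$, and pair seller $i$ with buyer $i$. Each of the first $n-1$ pairs trades at $1/2$ if both members accept. The last pair is offered a price that depends injectively on the set of earlier pairs that traded. This mechanism is robust, satisfies Assumptions 2 and 3, and uses at least $2^{n-1}$ prices.

**Example 4.** (Without zero payoff for the worst type) Let $n=2m+1$. Give a distinct price $p_B\in(1/2,1)$ to each $m$-element set $B$ of the first $2m$ buyers. Trade occurs if all sellers accept $1/2$ and some $B$ unanimously accepts $p_B$. In that case the such set with the lowest price buys, each seller receives $1/2$, and the last buyer receives the surplus. The last buyer's report is ignored. For everyone else, (a) and (b) of Lemma 4 hold at the player's own price, which gives (IC) and non-bossiness as in that lemma. This mechanism is robust, satisfies Assumptions 1 and 3, and uses $\binom{2m}{m}$ buyer prices.

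Our last example shows that Assumption 3′ does not suffice for the volume bound.

**Example 5.** Let $m=n=3$, and pair seller $i$ with buyer $i$. The rule has three cases.

- If all four members of pairs 1 and 2 accept $1/3$, they trade at $1/3$. Pair 3 joins if both its members accept $1/3$.
- Otherwise, if both members of pair 3 accept $2/3$, they trade at $2/3$. Pair $i\in\{1,2\}$ joins if both its members accept $2/3$ and seller $3-i$ rejects $1/3$.
- Otherwise there is no trade.

Consider a member of pair 1 or 2. If the other three members of these pairs accept $1/3$, her offer is $1/3$, and she cannot trade at $2/3$ after rejecting it. If they do not, her offer is $2/3$ or nothing, independently of her report. The members of pair 3 cannot affect whether the first case applies. Thus the mechanism is robust and satisfies Assumptions 1 and 2. A player whose report changes $\pi$ trades at one of the two profiles, so Assumption 3′ holds too.

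All six players trade at $1/3$ when the sellers have valuation 0.2 and the buyers 0.4. All six trade at $2/3$ when the sellers have 0.6 and the buyers 0.8. So two prices have capacity 3. Moreover, there are no non-traders at either profile, which contradicts Proposition 1(ii) of Yoon (2021). The gap in its proof is that a trader who cannot change her own price may still change the set of traders.

## 4 The gains from trade

The gains from trade are $G(v)=\sum_{j\in B(v)}b_j-\sum_{i\in S(v)}s_i\ge 0$. By Lemma 1 and (N), the outcome of an admissible mechanism depends only on which prices in $P$ each player accepts. Expectations are therefore well defined. We first ask how much generalized posted prices add to a single posted price.

**Proposition 4.** *For any distribution of profiles and any admissible mechanism, some admissible mechanism with at most one price obtains at least $1/(mn)$ of its expected gains from trade. The factor $mn$ cannot be improved, even for independent valuations.*

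Proof: For $p\in P$, define a profile $v^p$ from $v$. Move the sellers who accept $p$ to $p^-$, the buyers who accept $p$ to $p^+$, and everyone else to the worst valuation. Let the mechanism $\mathcal M_p$ select at $v$ the original outcome at $v^p$. It trades only at $p$, and it is admissible by (N) and Lemma 4.

If $\pi(v)=p$, then in passing to $v^p$ each trader still accepts $p$, and no player accepts a price in $P$ that she rejected before. So $\mathcal M_p$ selects the original outcome at $v$. Hence $G$ is at most the sum of the gains of the mechanisms $\mathcal M_p$, and there are at most $mn$ of them.

For tightness, let $K=mn+1$. Fill the whole table, with one-player committees, with the prices $t_r=r/K$ for $r=1,\dots,mn$. For each $r$, the seller of the cell of $t_r$ has valuation $t_r^-$ with probability $\varepsilon^{K-r}$, and its buyer has valuation $t_r^+$ with probability $\varepsilon^r$. Each player puts the remaining probability on the worst valuation, and players are independent.

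For each $r$, with probability $(1-o(1))\varepsilon^K$ as $\varepsilon\to0$, these two players have these valuations and everyone else has the worst valuation. The table mechanism therefore gains at least $(1-o(1))\,2\delta\,mn\,\varepsilon^K$.

A single price $p$ gains at most $\sum_{i,j}E[(b_j-s_i)\mathbf 1\{s_i<p<b_j\}]$. A term with $s_i=t_r^-$ and $b_j=t_{r'}^+$ requires $r'\ge r$ and has probability $\varepsilon^{K+r'-r}$. At most one term with $r'=r$ occurs. So a single price gains at most $(2\delta+o(1))\varepsilon^K$, uniformly in $p$. *Q.E.D.*

We next let the price level be uncertain. The *efficiency* of a mechanism is its expected gains from trade divided by the expected first-best gains.

**Proposition 5.** *Let $m=n$, and let there be $N$ equally likely states. In state $t\in\{1,\dots,N\}$, all sellers have valuation $(t-1)/N$ and all buyers have valuation $t/N$. The highest efficiency of an admissible mechanism is*
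$$\frac1{nN}\sum_{\ell=1}^n\min\{N,\ell^2\}.$$

Proof: A given price is accepted by both sides in at most one state. By the Corollary, at most $\min\{N,(n-\ell+1)^2\}$ states have volume $\ell$ or more. Summing over $\ell$ gives the upper bound. To attain it, choose $\min\{N,n^2\}$ cells with the largest values of $\min\{a,d\}$, and take these values as their volume limits. Fill the cells with midpoints of distinct intervals $((t-1)/N,t/N)$. *Q.E.D.*

Thus, for $N\le n^2$, the best mechanism forgoes $\frac23\sqrt N+O(1)$ trades on average, regardless of $n$. If $N/n^2\to x$, its efficiency tends to $1-\frac23\sqrt x$ for $x\le1$, and to $1/(3x)$ for $x\ge1$. Without non-bossiness, only one trade need be lost for any $N$: exclude one seller and one buyer, and post the average of their reports.

The scale $n^2$ persists when valuations are dispersed. Let $m=n$ and
$$v_k=\theta+\sigma u_k,$$
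where $\theta$ is uniform on $[0,1-\sigma]$, the $u_k$ are uniform on $[0,1]$, and all these variables are independent. The designer knows $\sigma=\sigma_n\in(0,1/2]$ but not $\theta$. Let $e_n$ be the supremum of the efficiency over admissible mechanisms.

**Proposition 6.** *In this model, $e_n\to1$ if and only if $n^2\sigma_n\to\infty$.*

Proof: For a price $p$, write $\rho=(p-\theta)/\sigma$. Call $u$ *typical* if the empirical distribution function of the $u_k$ on each side is uniformly within $n^{-1/4}$ of the uniform one. This has probability tending to one. For typical $u$, the largest gains from $xn$ trades are $\sigma n(x(1-x)+o(1))$, uniformly in $x$. Gains never exceed $\sigma n$, so the expected first-best gains are $\sigma n(1/4+o(1))$.

*Necessity.* Suppose that $n^2\sigma\le C$ along a subsequence. Fix $\eta\in(0,1/4)$ with $18\eta^2C\le1/2$. Fix an admissible mechanism and a typical $u$, with $n$ large.

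Let $X$ consist of the sellers with $u_i<1/2+\eta$ and the buyers with $u_j>1/2-\eta$. It has at most $(1/2+2\eta)n$ members on each side, and it does not depend on $\theta$. Fixing everyone outside $X$ at the worst valuation defines an admissible mechanism on $X$. By the Corollary, the set $Q$ of its prices with capacity at least $(1-\eta)n/2$ satisfies
$$|Q|\le(\tfrac52\eta n+1)^2\le9\eta^2n^2.$$

Suppose that the volume at $\theta$ is at least $(1-\eta)n/2$. So many players on each side can accept the price only if $|\rho-1/2|<\eta$. Then all traders belong to $X$, and by (N) the outcome survives when everyone outside $X$ is given the worst valuation. Hence the price belongs to $Q\cap[\theta,\theta+\sigma]$.

A given price lies in $[\theta,\theta+\sigma]$ with probability at most $\sigma/(1-\sigma)\le2\sigma$. So this volume is reached with probability at most $18\eta^2C\le1/2$ over $\theta$. When it is not reached, the gains are at most $\sigma n((1-\eta^2)/4+o(1))$. Thus $e_n\le1-\eta^2/2+o(1)$ along the subsequence.

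*Sufficiency.* Fix $\eta\in(0,1/64)$, and let $M=\lceil(\eta\sigma)^{-1/2}\rceil$. Since $n^2\sigma\to\infty$, we have $M=o(n)$. Put all multiples of $\eta\sigma$ in $(0,1)$ into an $M\times M$ table, with volume limits $n$. Use committees of a constant size $g$ and the quota $h=\lceil(1/2-2\eta)g\rceil$. All but $o(n)$ players belong to $C_0$ or $D_0$.

Fix $\theta$. Only the at most $1/\eta+1$ prices with $\rho\in(0,1)$ can have open cells. Such a price is accepted by a seller with probability $\rho$ and by a buyer with probability $1-\rho$. At least one of them has $|\rho-1/2|\le\eta$, and by Chebyshev's inequality its cell is closed with probability at most $1/(2g\eta^2)$. A cell with $|\rho-1/2|\ge3\eta$ is open with probability at most $1/(4g\eta^2)$. Hence we can choose $g$, depending only on $\eta$, so that with probability at least $1-\eta$ there is trade at a price with $|\rho-1/2|<3\eta$.

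In that event, for typical $u$ and large $n$, each queue has at least $(1/2-4\eta)n$ members, while at most $(1/2+4\eta)n$ players on each side accept the price. So at most $16\eta n$ accepting players are left out. The gains are the sum of $\sigma|u_k-\rho|$ over the traders. The same sum over all accepting players is
$$\sigma n\left(\frac{\rho^2+(1-\rho)^2}{2}+o(1)\right)\ge\sigma n\left(\frac14-o(1)\right).$$
Each player left out removes at most $\sigma$ from it. Therefore $\liminf e_n\ge(1-\eta)(1-64\eta)$, and we let $\eta\to0$. *Q.E.D.*

## 5 Conclusion

We have characterized the prices and capacities of deterministic robust double auction mechanisms with a common price, zero payoff for the worst type and non-bossiness. The prices fit into a monotone $m\times n$ table, and every such table can be implemented. Generalized posted prices can therefore respond to an unknown price level, but supporting $N$ prices in a balanced market requires giving up about $\sqrt N$ trades at some of them.

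The characterization concerns menus, and does not list every rule for selecting the traders. The upper bounds on the gains from trade extend by averaging to lotteries over admissible mechanisms. We have not considered probabilistic mechanisms that are non-bossy only in expectation, and the optimal rate of convergence in Proposition 6 remains open.
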